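\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper,portrait]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{rem}[theo]{Remark}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ov}{\operatorname{ov}}

\title{Exact constants in the oracle inequality\\ for covariance model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of a projection estimator of a covariance matrix in an arbitrary finite collection, from $n\geq3$ independent copies of a centred vector with finite fourth moments. Let $R^*$ be the risk of the oracle and $V$ that of the empirical covariance. Lescornel, Loubes and Chabriac bounded the risk of the Unbiased Risk Estimation (U.R.E.) method by $(1+1/A)R^*+(4+A)V$. We show that the exact constant in front of $V$ is $2+A+1/A$ for this method when $A\geq1$, and $1+A/4+1/A$ for the best selection rule, possibly randomized, when $A\geq2$. More precisely, at a given ratio $R^*/V$, the worst excess risk of the U.R.E. method is exactly twice the minimax one. An optimal rule draws a model from suitably tuned $Q$-aggregation weights. As $A\to\infty$, the leading terms $A$ and $A/4$ remain exact for centred Gaussian data, if the inequality is required for all $n$.
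\end{abstract}

\section{Introduction}

The covariance of a stochastic process is often estimated by expanding the process on a few functions taken from a dictionary. This keeps the estimator non-negative definite, but the functions have to be chosen from the data. Penalized criteria for this choice were studied in \cite{BBLM,BLL}. Their oracle inequalities need more than four moments, and their remainders contain sums over the collection of models. Lescornel, Loubes and Chabriac \cite{LLC} used the Unbiased Risk Estimation (U.R.E.) method instead. Their inequality needs four moments only and holds for every finite collection, however large. In this paper we determine how far such an inequality can be improved, first for the U.R.E. method and then for all selection rules.\vskip .1in

Let $x_1,\dots,x_n\in\R^p$ be independent copies of a centred process observed at $p$ fixed points, with covariance $\Sigma$ and empirical covariance $S$. A model $m\in\M$ gives an orthogonal projection $\Pi_m$ and an estimator $\hat\Sigma_m=\Pi_mS\Pi_m$. For the Frobenius norm, set
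$$R^*=\min_{m\in\M}\E\|\hat\Sigma_m-\Sigma\|^2,\qquad V=\E\|S-\Sigma\|^2 .$$
We are interested in the rules $\tilde m$ such that, for a given $A>0$,
\begin{equation}\label{eq:oi}
\E\|\hat\Sigma_{\tilde m}-\Sigma\|^2\leq(1+A^{-1})R^*+b\,V .
\end{equation}
Theorem 4.3 of \cite{LLC} gives $b=4+A$ for the U.R.E. method. We prove that, for each $n\geq3$, the smallest constants valid for all dimensions, collections and centred laws with four moments are
\begin{equation}\label{eq:const}
b_{\rm URE}(A)=\begin{cases}4,&A\leq1,\\ 2+A+\frac1A,&A\geq1,\end{cases}
\qquad
b_*(A)=\begin{cases}2,&A\leq2,\\ 1+\frac A4+\frac1A,&A\geq2.\end{cases}
\end{equation}
The first is for the U.R.E. method. The second is for the best rule, randomized rules being allowed. Both formulas come from the quantity
$$\Delta=V+\sqrt{V(R^*+V)} .$$
The worst excess risk of the U.R.E. method is $2\Delta$. An explicit rule tuned to the ratio $R^*/V$ has excess risk at most $\Delta$, and no rule does better in the worst case. A version with no tuning parameter reaches $\Delta$ asymptotically when the noise has large effective rank. The lower bounds behind \eqref{eq:const} use non-Gaussian laws. A separate construction shows that, when $n$ and $R^*/V$ are large, the same two excess risks are approached by centred Gaussian laws.\vskip .1in

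Related bounds depend on the number of candidates or on their structure. We refer to \cite{LZ} for unbiased risk estimation in covariance banding, and to \cite{Bel,BZ,CAD} for the Gaussian sequence model. In Gaussian regression, \cite[Theorem 2.1]{RT} shows that selectors must pay a square root remainder, without identifying its constant. Exact approximation factors are known for density selection in total variation \cite{BKM}. To our knowledge, none was known for \eqref{eq:oi}.

We borrow three ideas. The weights of our tuned rule are those of $Q$-aggregation \cite{Rig,DRZ}; we draw a model from them instead of averaging. The constant $2$ is suggested by the fact that a posterior draw has twice the quadratic risk of the posterior mean, see for instance \cite{BM}. The minimax lower bound uses the behaviour of random codes above the capacity of a Gaussian channel, see \cite{MGS}; we prove the version that we need.\vskip .1in

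Section~\ref{sec:frame} fixes the framework. Section~\ref{sec:ure} deals with the U.R.E. method, and Section~\ref{sec:opt} with optimal rules. The extremal examples are described in Section~\ref{sec:ex}. All proofs are gathered in the Appendix.

\section{The statistical framework}\label{sec:frame}

Throughout, $n\geq3$ and $x_1,\dots,x_n$ are independent copies of a centred vector $x\in\R^p$ with $\E|x|^4<\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and scalar product, and $\|\cdot\|_\op$ for the operator norm. Set
$$S=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad \eps=S-\Sigma,\qquad \Phi=\operatorname{Var}\big(\operatorname{vec}(xx^\top)\big),\qquad D=\frac{(\tr\Phi)^2}{\tr(\Phi^2)},$$
with $D=\infty$ if $\Phi=0$. Thus $V=\tr(\Phi)/n$, and $D$ is an effective rank of the noise.

A model is the subspace of $\R^p$ spanned by some functions of the dictionary, evaluated at the observation points. As in \cite{LLC} the dictionary is arbitrary, so that $\M$ is any finite family of subspaces. The map $P_m:B\mapsto\Pi_mB\Pi_m$ is an orthogonal projection on the space of symmetric matrices. We denote its range by $\mathcal S_m$. Then
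\begin{equation}\label{eq:pyth}
\|\hat\Sigma_m-\Sigma\|^2=\|\Sigma-P_m\Sigma\|^2+\|P_m\eps\|^2 .
\end{equation}
Let $R(m)$ be the expectation of this loss, and let $m_0$ be a minimizer of $R$. Introduce
$$\Gamma_m=S-\hat\Sigma_m,\qquad v_m=\E\|P_m\eps\|^2,\qquad \hat\gamma_m^2=\frac1{n-1}\sum_{i=1}^n\|P_m(x_ix_i^\top-S)\|^2 .$$
Since $\Gamma_m=(I-P_m)(\Sigma+\eps)$ and $\E\eps=0$, we have, as in \cite{LLC},
\begin{equation}\label{eq:mom}
\E\langle\Gamma_m,\eps\rangle=V-v_m,\qquad \E\|\Gamma_m\|^2=R(m)+V-2v_m,\qquad \E\hat\gamma_m^2=nv_m .
\end{equation}
We also use the unbiased estimator of $V$ given by $\hat\sigma^2=\frac1{n(n-1)}\sum_i\|x_ix_i^\top-S\|^2$.

A \emph{rule} $\tilde m$ is a measurable, possibly randomized, choice of a model from the sample. It may depend on $n$ and $\M$. Its risk is $\Risk(\tilde m)=\E\|\hat\Sigma_{\tilde m}-\Sigma\|^2$.

We call \emph{signed Gaussian} the law of $\xi y$, where $y$ is a Gaussian vector with any mean and $\xi$ is an independent uniform sign. Such a law is centred and sub-Gaussian, and its linear forms have kurtosis at most $3$.

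\section{Model selection with the U.R.E. method}\label{sec:ure}

The U.R.E. rule is any
$$\hat m\in\operatorname*{argmin}_{m\in\M}\Big(\|\Gamma_m\|^2+2\frac{\hat\gamma_m^2}n\Big).$$
The following bound is not stated in \cite{LLC}, but it is an intermediate step of the proof given there.

\begin{prop}\label{pr:up}
We have $\Risk(\hat m)\leq\big(\sqrt V+\sqrt{R^*+V}\big)^2=R^*+2\Delta$.
\end{prop}

Our first theorem says that nothing is lost in this bound, at any value of $R^*/V$.

\begin{theo}\label{th:ure}
Let $n\geq3$, $r\geq0$ and $\eta>0$. There exist a dimension $p$, a collection $\M$ and a law such that
\begin{equation}\label{eq:norm}
|V-1|\leq\eta,\qquad |R^*-r|\leq\eta,\qquad D\geq1/\eta,
\end{equation}
and
$$\Risk(\hat m)\geq r+2\big(1+\sqrt{1+r}\big)-\eta .$$
They can be chosen in either of the following ways.
\begin{enumerate}
\item[(i)] The models are lines, the law is signed Gaussian, and $p$ and $|\M|$ do not depend on $n$.
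\item[(ii)] If $r\geq1$, the models are spanned by subsets of one orthonormal basis and the law is bounded. For $r=1$, the collection contains $\R^p$.
\end{enumerate}
\end{theo}

In particular, even when $S$ is one of the candidates, the U.R.E. method can multiply its risk by a factor arbitrarily close to $3+2\sqrt2$, and by no more.

\begin{rem}
The proof of (i) applies unchanged to the penalties $\kappa\hat\gamma_m^2/n$ and $\kappa v_m$, for any fixed $\kappa\geq0$. It therefore covers the procedures of \cite{BBLM,BLL}.
\end{rem}

Nor can the constant $4$ be lowered by a better deterministic penalty.

\begin{prop}\label{pr:det}
Let $n\geq3$, $A>0$ and $b<4$. There is a collection of two lines of $\R^2$ for which no deterministic rule depending only on $S$ satisfies \eqref{eq:oi} for all bounded centred laws.
\end{prop}

\section{Model selection with random weights}\label{sec:opt}

For a probability vector $w$ on $\M$, set
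$$a_w^2=\sum_mw_m\|\Gamma_m\|^2,\qquad \Gamma_w=\sum_mw_m\Gamma_m .$$
Given $\nu>0$, we define the rule $\tilde m_\nu$ by drawing a model from
\begin{equation}\label{eq:Q}
\hat w\in\operatorname*{argmin}_w\big(a_w^2+\nu\|\Gamma_w\|^2\big).
\end{equation}
This is a convex program. If it has several solutions, we take the one with least Euclidean norm.

\begin{theo}\label{th:Q}
For every $\nu>0$,
$$\Risk(\tilde m_\nu)\leq R^*+V+\frac\nu2(R^*+V)+\frac V{2\nu}.$$
In particular, $\Risk(\tilde m_1)\leq\frac32R^*+2V$. If $V>0$ and $\nu=\sqrt{V/(R^*+V)}$, then $\Risk(\tilde m_\nu)\leq R^*+\Delta$.
\end{theo}

The last value of $\nu$ is unknown in practice. To avoid it, define the rule $\check m$ by drawing a model from the solution, with the same convention, of the convex program
\begin{equation}\label{eq:Qfree}
\check w\in\operatorname*{argmin}_w\Big(\frac23a_w^3+\hat\sigma\|\Gamma_w\|^2\Big).
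\end{equation}

\begin{theo}\label{th:free}
We have
$$\Risk(\check m)\leq R^*+V+\sqrt{\big(1+9D^{-1/2}\big)\,V(R^*+V)} .$$
\end{theo}

This improves on Proposition~\ref{pr:up} as soon as $D\geq9$, and the bound on the excess risk is equivalent to $\Delta$ as $D\to\infty$. Moreover, for continuous data, the order of the observations can replace the external randomization in $\tilde m_\nu$.

\begin{prop}\label{pr:derand}
For $0<\nu\leq1$, there is a deterministic rule whose risk is at most $\Risk(\tilde m_\nu)+3(R^*+V)/\sqrt{n!}$ whenever the law of $x$ has no atom.
\end{prop}

We now state the matching lower bound. It also covers procedures which estimate $\Sigma$ in another way inside the selected model.

\begin{theo}\label{th:low}
Let $n\geq3$, $r\geq0$ and $\eta>0$. There exist a collection $\M$ of lines of some $\R^p$, and finitely many signed Gaussian laws satisfying \eqref{eq:norm}, with the following property. Every estimator $\tilde\Sigma$, possibly randomized, with values in $\bigcup_m\mathcal S_m$ satisfies
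$$\E\|\tilde\Sigma-\Sigma\|^2\geq r+\big(1+\sqrt{1+r}\big)-\eta$$
under at least one of these laws. Neither $p$ nor $|\M|$ depends on $n$.
\end{theo}

\begin{cor}\label{cor}
Fix $n\geq3$ and $A>0$. The least $b$ for which $\hat m$ satisfies \eqref{eq:oi} for all $p$, $\M$ and centred laws with four moments is $b_{\rm URE}(A)$. The least $b$ for which, given any $p$ and $\M$, some rule satisfies \eqref{eq:oi} for all these laws is $b_*(A)$. It is attained by $\tilde m_\nu$ with $\nu=\min(1,2/A)$.
\end{cor}

For a centred Gaussian vector, $\Phi$ is determined by $\Sigma$, so one might hope for smaller constants. To first order in $A$ there is no gain.

\begin{theo}\label{th:gauss}
For every $\eta\in(0,1)$ there is a dimension $p$ such that the following holds for all large $n$.
\begin{enumerate}
\item[(i)] For some collection and some centred Gaussian law on $\R^p$,
$$\Risk(\hat m)\geq R^*+(2-\eta)\sqrt{R^*V}.$$
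\item[(ii)] There are a collection and finitely many centred Gaussian laws on $\R^p$ such that every rule satisfies, under one of them,
$$\Risk(\tilde m)\geq R^*+(1-\eta)\sqrt{R^*V}.$$
\end{enumerate}
In these examples $R^*/V\sim cn$ for some $c>0$, so that $\Delta\sim\sqrt{R^*V}$. Consequently, if \eqref{eq:oi} is required for centred Gaussian laws only, and for all $n\geq3$, the two least constants are equivalent to $A$ and $A/4$ as $A\to\infty$.
\end{theo}

These results concern guarantees which are uniform over all collections. They measure the cost of having to return one model, since $S$ itself has risk $V$. The programs \eqref{eq:Q} and \eqref{eq:Qfree} contain no variance penalty, and we do not claim that they improve on the U.R.E. method for small or nested collections. We do not determine the Gaussian constants for fixed $A$.

\section{Examples}\label{sec:ex}

The first three examples rely on an embedding of mean estimation into covariance estimation. Let $z\in\R^d$ have mean $\mu$ and finite fourth moments, and let $\xi$ be an independent uniform sign. Let $(F_m)_{m\in\M}$ be finitely many affine subspaces of $\R^d$, with orthogonal projections $\pi_m$. For $L\geq1$, put
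$$\phi(u)=\begin{pmatrix}L\\ u/(\sqrt2L)\end{pmatrix}\in\R^{d+1},\qquad x=\xi\,\phi(z),$$
and let model $m$ be the linear span of $\phi(F_m)$. Points thus give lines, and coordinate subspaces give coordinate subspaces. If $z$ is Gaussian, then $x$ is signed Gaussian. We write $\bar z$ for the mean of $z_1,\dots,z_n$.

\begin{lem}\label{lem:emb}
The following hold as $L\to\infty$, everything else being fixed.
\begin{enumerate}
\item[(a)] $\|\hat\Sigma_m-\Sigma\|^2\to|\pi_m\bar z-\mu|^2$ in $L^1$, and $\|\Sigma-P_m\Sigma\|^2\to|\pi_m\mu-\mu|^2$.
\item[(b)] $V\to\tr(C)/n$ and $D\to(\tr C)^2/\tr(C^2)$, where $C\neq0$ is the covariance of $z$.
\item[(c)] For every sample, the U.R.E. criterion of $m$ tends to
$$|\bar z-\pi_m\bar z|^2+\frac2{n(n-1)}\sum_{i=1}^n|\pi_mz_i-\pi_m\bar z|^2 .$$
\end{enumerate}
\end{lem}

\subsubsection*{Example 1}
Take $\max(1,\sqrt r)<s<1+\sqrt{1+r}$ and $0<\delta<1+\sqrt{1+r}-s$. Let $z\sim\mathcal N(0,\frac ndI_d)$. The $F_m$ are points: the point $c_0=\sqrt r\,e_1$, and those of a finite $\delta$-net of the sphere of radius $s$ centred at $0$. The oracle is $c_0$, but $\bar z$ is usually closer to the sphere.

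\subsubsection*{Example 2}
Let $r\geq1$, and let $s$ be as above. With $J$ uniform on $\{1,\dots,d\}$, define $z\in\R^{d+1}$ by
$$z^{(j)}=\frac s{\sqrt n}-\sqrt n\,\mathbf 1_{\{J=j\}}\quad(j\leq d),\qquad z^{(d+1)}=\sqrt{r-1}.$$
Model $0$ deletes the last coordinate. For each $I\subset\{1,\dots,d\}$ with $|I|=n$, model $I$ deletes the coordinates in $I$. When $r=1$ we omit the last coordinate altogether, so that model $0$ is the full model.

\subsubsection*{Example 3}
Let $s>0$, and let $u_1,\dots,u_M$ be unit vectors of $\R^d$. The $F_m$ are the points $c_m=(s+\sqrt r)u_m$, and the laws are $z\sim\mathcal N(su_\theta,\frac ndI_d)$ for $1\leq\theta\leq M$. We shall take for $(u_m)$ a code whose rate is slightly too high for $\theta$ to be recovered.

Suppose that $\theta$ is uniform and that $Y\sim\mathcal N(su_\theta,I_d/d)$ given $\theta$. Denote by $\Omega$ the maximum of $\E\langle u_{\tilde m},u_\theta\rangle$ over all rules $\tilde m$ based on $Y$, the code being known.

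\begin{lem}\label{lem:code}
Fix $s>0$ and $\tau\in(0,1)$ with $\tau^2>s^2/(1+s^2)$. Let $M=\lceil(1-\tau^2)^{-d/2}\rceil$, and draw $u_1,\dots,u_M$ independently and uniformly on the unit sphere. Then $\limsup_{d\to\infty}\E\Omega\leq\tau^2$.
\end{lem}

\subsubsection*{Example 4}
This example is Gaussian. Its covariance has $\ell\geq2$ eigenspaces of equal trace and very different dimensions, so that nearly all the noise lies outside the diagonal blocks. For a large integer $K$, set
$$k_i=K^{3^\ell-3^{\ell-i}}\ (1\leq i\leq\ell),\qquad t=K^{-3^\ell/2},\qquad p=\sum_ik_i,\qquad \Sigma_0=\operatorname{diag}\big(k_i^{-1}I_{k_i}\big).$$
As $K\to\infty$ with $\ell$ fixed, we have $k_1\to\infty$ and, for $i<\ell$,
\begin{equation}\label{eq:scales}
k_i/k_{i+1}\to0,\qquad t^2k_i\to0,\qquad k_i/k_{i+1}^2=o(t^2).
\end{equation}
Let $\mathbb U$ be the set of families $u=(u_{ji})_{1\leq i<j\leq\ell}$, where $u_{ji}$ is a $k_j\times k_i$ matrix of Frobenius norm one. It is a product of spheres, which we endow with the uniform probability. Let $N(u)$ be the $p\times p$ matrix with blocks $u_{ji}$ below the diagonal and zeros elsewhere. Put
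$$H(u)=N(u)+N(u)^\top,\qquad h=\|H(u)\|=\sqrt{\ell(\ell-1)} .$$
The next lemma shows that the bias of a model can point, approximately, in the direction $H(u)$ for most $u$.

\begin{lem}\label{lem:geo}
Fix $\ell$. As $K\to\infty$, there are positive numbers $\eta_K\to0$ and Borel sets $\mathbb U'\subset\mathbb U$, of probability tending to one, with the following property. For all $u\in\mathbb U'$ and $t'\in[t/2,t]$, there is an orthogonal projection $\Pi$ such that $B=\Sigma_0-\Pi\Sigma_0\Pi$ satisfies
$$\|B\|=t'h,\qquad \|B-t'H(u)\|\leq\eta_Kt .$$
\end{lem}

\section{Appendix}

\textbf{Proof of Proposition \ref{pr:up}.}
\begin{proof}
The definition of $\hat m$ and \eqref{eq:mom} give
$$\E\|\Gamma_{\hat m}\|^2\leq\E\big[\|\Gamma_{m_0}\|^2+2\hat\gamma_{m_0}^2/n\big]=R^*+V.$$
Since $\hat\Sigma_{\hat m}-\Sigma=\eps-\Gamma_{\hat m}$, Minkowski's inequality concludes.
\end{proof}

\textbf{Proof of Theorems \ref{th:Q} and \ref{th:free}.}
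\begin{proof}
Given the sample and weights $w$, write
$$\Gamma=\Gamma_{m_0},\qquad \rho=\|\Gamma\|,\qquad a=a_w,\qquad q=\|\Gamma-2\Gamma_w\|,\qquad e=\|\eps\|.$$
The conditional excess loss of a model drawn from $w$ is
\begin{align}
\mathcal E(w)&=\sum_mw_m\|\eps-\Gamma_m\|^2-\|\eps-\Gamma\|^2=a^2-\rho^2+2\langle\Gamma-\Gamma_w,\eps\rangle\label{eq:exact}\\
&\leq\langle\Gamma,\eps\rangle+a^2-\rho^2+qe .\label{eq:excess}
\end{align}
By \eqref{eq:mom}, $\E\langle\Gamma,\eps\rangle\leq V$ and $\E\rho^2\leq R^*+V$. Along the segment from $w$ to the Dirac mass at $m_0$, the derivative of $a_w^2$ at $w$ is $\rho^2-a^2$. That of $\|\Gamma_w\|^2$ is
$$2\langle\Gamma_w,\Gamma-\Gamma_w\rangle=\tfrac12(\rho^2-q^2).$$

Take first $w=\hat w$. The derivative of the criterion \eqref{eq:Q} is non-negative, so $a^2-\rho^2\leq\frac\nu2(\rho^2-q^2)$. Since $qe-\nu q^2/2\leq e^2/(2\nu)$, we obtain
$$\mathcal E(\hat w)\leq\langle\Gamma,\eps\rangle+\frac\nu2\rho^2+\frac{e^2}{2\nu}.$$
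Taking expectations proves Theorem~\ref{th:Q}.

Take now $w=\check w$. We claim that
\begin{equation}\label{eq:psi}
\mathcal E(\check w)\leq\langle\Gamma,\eps\rangle+\rho\psi,\qquad\text{where }\psi=\hat\sigma+3(e-\hat\sigma)_+ .
\end{equation}
If $\rho=0$, the minimum in \eqref{eq:Qfree} is zero, so $a=0$ and both sides vanish. Assume that $\rho>0$. Optimality gives $a(a^2-\rho^2)\leq\frac{\hat\sigma}2(\rho^2-q^2)$. Moreover, $(a-\rho)(a^2-\rho^2)\geq0$ and $\rho^2-q^2\leq2\rho(\rho-q)$. Hence
$$a^2-\rho^2\leq\hat\sigma(\rho-q).$$
If $a>\rho$, this forces $q<\rho$. If $a\leq\rho$, then $q\leq\rho+2\|\Gamma_w\|\leq\rho+2a\leq3\rho$. So $q\leq3\rho$ in both cases. By \eqref{eq:excess}, $\mathcal E(\check w)\leq\langle\Gamma,\eps\rangle+\hat\sigma\rho+q(e-\hat\sigma)$, which implies \eqref{eq:psi}.

When $e\geq\hat\sigma$, we have $(3e-2\hat\sigma)^2\leq9e^2-8\hat\sigma^2$. Thus, in all cases, $\psi^2\leq\hat\sigma^2+9(e^2-\hat\sigma^2)_+$. With $U_i=x_ix_i^\top-\Sigma$, expanding the squares gives
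$$e^2-\hat\sigma^2=\frac1{n(n-1)}\sum_{i\neq j}\langle U_i,U_j\rangle .$$
This variable is centred, and its variance is $2\tr(\Phi^2)/(n(n-1))\leq4V^2/D$. Therefore
$$\E(e^2-\hat\sigma^2)_+=\tfrac12\E|e^2-\hat\sigma^2|\leq VD^{-1/2},$$
and $\E\psi^2\leq V(1+9D^{-1/2})$. The Cauchy--Schwarz inequality in \eqref{eq:psi} proves Theorem~\ref{th:free}.
\end{proof}

\textbf{Proof of Proposition \ref{pr:derand}.}
\begin{proof}
We use Maurey's sampling argument. Let $k=n!$, and let $w'$ be the empirical distribution of $k$ independent draws from $\hat w$. Given the sample, the variable
$$a_{w'}^2-a_{\hat w}^2+\sqrt k\,\|\Gamma_{w'}-\Gamma_{\hat w}\|^2$$
has expectation at most $a_{\hat w}^2/\sqrt k$. Hence it is at most $a_{\hat w}^2/\sqrt k$ for some list in $\M^k$. Choose the first such list, in a fixed order; it depends only on $S$. By \eqref{eq:exact} and the inequality $2yy'\leq\sqrt k\,y^2+y'^2/\sqrt k$,
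$$\mathcal E(w')\leq\mathcal E(\hat w)+(a_{\hat w}^2+e^2)/\sqrt k .$$
Comparison with the Dirac mass at $m_0$ in \eqref{eq:Q} gives $a_{\hat w}^2\leq(1+\nu)\rho^2\leq2\rho^2$. So the last term has expectation at most $3(R^*+V)/\sqrt k$.

If the law has no atom, the permutation which sorts the $x_i$ lexicographically is uniform and independent of the sorted sample. We use it to pick an entry of the list.
\end{proof}

\textbf{Proof of Lemma \ref{lem:emb}.}
\begin{proof}
The map
$$\Psi(u)=\begin{pmatrix}L^2&u^\top/\sqrt2\\ u/\sqrt2&0\end{pmatrix}$$
is an affine isometry, and $\phi(u)\phi(u)^\top=\Psi(u)+O(|u|^2L^{-2})$. Write $F_m=c+W$, where $W$ is a linear subspace orthogonal to $c$. Model $m$ is the orthogonal sum of $\R\phi(c)$ and $\{0\}\times W$. Therefore
$$\Pi_m\phi(u)=\phi(\pi_mu)+\frac{\langle c,u-c\rangle}{2L^4+|c|^2}\,\phi(c).$$
The last term is $O((1+|u|)L^{-3})$. It follows that
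$$\Pi_m\phi(u)\phi(u)^\top\Pi_m=\Psi(\pi_mu)+O\big((1+|u|^2)L^{-2}\big),$$
with constants independent of $u$ and $L$. Averaging, we find that $S$, $\hat\Sigma_m$, $\Sigma$ and $P_m\Sigma$ equal $\Psi(\bar z)$, $\Psi(\pi_m\bar z)$, $\Psi(\mu)$ and $\Psi(\pi_m\mu)$, up to errors $O\big((1+\sum_i|z_i|^2)L^{-2}\big)$. These errors tend to zero pointwise and in $L^2$. The three assertions follow, since $\Psi$ is an isometry.
\end{proof}

\textbf{Proof of Theorem \ref{th:ure}.}
\begin{proof}
We choose $s$ close to $1+\sqrt{1+r}$, then $d$ large, and finally $L$ large. Note that $(1+\sqrt{1+r})^2=r+2(1+\sqrt{1+r})$.

(i) Consider Example 1. By Lemma~\ref{lem:emb}, $(V,R^*,D)\to(1,r,d)$ as $L\to\infty$, and the criterion of a point $c$ tends to $|\bar z-c|^2$. Here $\bar z\sim\mathcal N(0,I_d/d)$. As $d\to\infty$, we have $|\bar z|\to1$ and $|\bar z-c_0|\to\sqrt{1+r}$ in probability. The distance from $\bar z$ to the net is at most $\big|s-|\bar z|\big|+\delta$, which tends to $s-1+\delta<\sqrt{1+r}$.

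So, on an event whose probability tends to one with $d$, a point of the net is strictly closer to $\bar z$ than $c_0$ is. On this event, a point of the net is selected for all large $L$, and its limiting loss is $s^2$. Fatou's lemma concludes. The choices of $s$, $d$ and the net do not involve $n$.

(ii) Consider Example 2. As $L\to\infty$, we have $V\to1-1/d$ and $D\to d-1$. The risk of model $0$ tends to $r-1/d$. The squared bias of each model $I$ tends to $(s-n/d)^2$, which exceeds $r$ for large $d$. This gives \eqref{eq:norm}.

With probability tending to one as $d\to\infty$, the indices $J_1,\dots,J_n$ are distinct. Let $I_0$ be the set that they form. For $j\in I_0$,
$$\bar z^{(j)}=\frac{s-1}{\sqrt n},\qquad \frac1{n(n-1)}\sum_i\big(z_i^{(j)}-\bar z^{(j)}\big)^2=\frac1n .$$
For the other $j\leq d$, these quantities are $s/\sqrt n$ and $0$. The limiting criterion of model $0$ is thus $(r-1)+2=r+1$. That of model $I$ is
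$$\frac{|I\cap I_0|}n(s-1)^2+\Big(1-\frac{|I\cap I_0|}n\Big)(s^2+2).$$
Since $(s-1)^2<\min(r+1,s^2+2)$, the unique minimizer is $I_0$. Its limiting loss is at least $(s-n/d)^2$, and we conclude as before.
\end{proof}

\textbf{Proof of Proposition \ref{pr:det}.}
\begin{proof}
Use the embedding with $d=1$ and the two points $0$ and $1$. Let $z$ equal $n/2$ with probability $\alpha$, and $0$ otherwise. Consider the two laws given by $z$ and by $1-z$. For both of them, if $n\alpha<1$, then as $L\to\infty$,
$$V\to n\alpha(1-\alpha)/4,\qquad R^*\to(n\alpha/2)^2 .$$
With probability $n\alpha(1-\alpha)^{n-1}$, exactly one $z_i$ is non-zero. Then $\bar z=1/2$, so the samples $(z_i)$ and $(1-z_i)$ have the same first two empirical moments. They therefore give the same matrix $S$, which does not depend on the position of the non-zero term.

The model chosen for this matrix has limiting squared bias $(1-n\alpha/2)^2$ under one of the two laws. Under that law the risk is at least $n\alpha(1-\alpha)^{n-1}(1-n\alpha/2)^2-o(1)$, uniformly over the rules. Taking $\alpha$ small and then $L$ large, we make $R^*/V$ arbitrarily small, with a lower bound on $\Risk/V$ arbitrarily close to $4$.
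\end{proof}

\textbf{Proof of Lemma \ref{lem:code}.}
\begin{proof}
Probabilities here include the draw of the code. Put $\omega=Y/|Y|$ and $\alpha_m=\langle u_m,\omega\rangle$. In probability, $|Y|^2\to1+s^2$ and $\alpha_\theta\to s/\sqrt{1+s^2}<\tau$.

Given $(\theta,Y)$, the $u_m$ are independent. They are uniform for $m\neq\theta$, while $u_\theta$ has density proportional to $\exp(ds\langle u,Y\rangle)$ on the sphere. For $m\neq\theta$, the density of $\alpha_m$ is proportional to $(1-y^2)^{(d-3)/2}$. Hence $\Prob(\alpha_m\geq y)=(1-y^2)^{d/2+o(d)}$ for each $y\in(0,1)$. By independence and the choice of $M$, both $\max_m\alpha_m$ and $\max_m|\alpha_m|$ tend to $\tau$ in probability.

Given $Y$ and the code, the posterior probability $w_m$ of $\{\theta=m\}$ is proportional to $\exp(ds|Y|\alpha_m)$. Thus
$$w_\theta\leq\exp\big(-ds|Y|(\max_m\alpha_m-\alpha_\theta)\big)\to0$$
in probability, and $\E\sum_mw_m^2=\E w_\theta\to0$. The posterior mean of $u_\theta$ is
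$$\bar u=\Big(\sum_mw_m\alpha_m\Big)\omega+\sum_mw_m(u_m-\alpha_m\omega).$$
Condition on $\theta$, $Y$ and all the $\alpha_m$. The weights are then fixed, and the vectors $u_m-\alpha_m\omega$ are independent, symmetric and of norm at most one. So the second sum has second moment at most $\E\sum_mw_m^2$. The best rule maximizes $\langle u_m,\bar u\rangle$, whence
$$\E\Omega=\E\max_m\langle u_m,\bar u\rangle\leq\E\max_m\alpha_m^2+(\E w_\theta)^{1/2}\longrightarrow\tau^2 .\qedhere$$
\end{proof}

\textbf{Proof of Theorem \ref{th:low}.}
\begin{proof}
Consider Example 3. By Lemma~\ref{lem:code}, for any $\delta>0$ and all large $d$, there is a code with $1-\Omega\geq(1+s^2)^{-1}-\delta$. Fix such a code. We have
$$|c_m-su_\theta|^2=r+2s(s+\sqrt r)\big(1-\langle u_m,u_\theta\rangle\big).$$
This is minimal for $m=\theta$. Hence $(V,R^*,D)\to(1,r,d)$ under each law as $L\to\infty$.

Given $\tilde\Sigma$, let $\tilde m$ be the first index such that $\tilde\Sigma\in\mathcal S_{\tilde m}$. By Lemma~\ref{lem:emb}(a),
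$$\|\tilde\Sigma-\Sigma\|^2\geq\|\Sigma-P_{\tilde m}\Sigma\|^2\geq|c_{\tilde m}-su_\theta|^2-o(1),$$
where the error is deterministic and does not depend on the estimator. The sample is a function of the $(z_i,\xi_i)$, and the statistic $\bar z\sim\mathcal N(su_\theta,I_d/d)$ is sufficient for $\theta$. So $\E\langle u_{\tilde m},u_\theta\rangle\leq\Omega$ when $\theta$ is uniform. The average risk is therefore at least
$$r+2s(s+\sqrt r)\Big(\frac1{1+s^2}-\delta\Big)-o(1).$$
With $s=\tan y$ and $0<y<\pi/2$,
$$\frac{2s(s+\sqrt r)}{1+s^2}=1-\cos2y+\sqrt r\,\sin2y,$$
and the supremum of this expression is $1+\sqrt{1+r}$. It remains to choose $s$, $\delta$, $d$ and $L$, in this order. Only $L$ depends on $n$.
\end{proof}

\textbf{Proof of Corollary \ref{cor}.}
\begin{proof}
Put $y=\sqrt{1+r}$. Proposition~\ref{pr:up} and Theorem~\ref{th:ure} show that the least constant for $\hat m$ is
$$\sup_{y\geq1}\big(2+2y-(y^2-1)/A\big)=b_{\rm URE}(A).$$
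By Theorem~\ref{th:low}, the constant of any rule is at least
$$\sup_{y\geq1}\big(1+y-(y^2-1)/A\big)=b_*(A).$$
Theorem~\ref{th:Q} with $\nu=\min(1,2/A)$ attains this value.
\end{proof}

\textbf{Proof of Lemma \ref{lem:geo}.}
\begin{proof}
Let $\iota$ be the matrix formed by the first $p-k_\ell$ columns of $I_p$. Set
$$\Lambda=\operatorname{diag}\big((\ell-i)k_i^{-1}I_{k_i}\big)_{i<\ell},\qquad U=N(u)\,\iota\,\Lambda^{-1/2}.$$
Then $N(u)=U\Lambda^{1/2}\iota^\top$ and $\|\Lambda^{1/2}\|^2=h^2/2$.

We first check that $U$ is nearly an isometry when $u$ is uniform. Write $u_{ji}=W_{ji}/\|W_{ji}\|$, where the $W_{ji}$ are independent standard Gaussian matrices. The block $(j,i)$ of $U$ is $W_{ji}/\sqrt{(\ell-i)k_j}$, multiplied by a scalar which tends to one in probability.

Recall that the singular values of a $k\times k'$ standard Gaussian matrix, $k'\leq k$, all lie within $\sqrt{k'}+y$ of $\sqrt k$ with probability at least $1-2e^{-y^2/2}$ \cite[Theorem II.13]{DS}. The matrix $W_j=(W_{j1},\dots,W_{j,j-1})$ has $k_j$ rows and $o(k_j)$ columns. So $\|W_j^\top W_j/k_j-I\|_\op\to0$ in probability. Summing over $j$, and noting that there are $\ell-i$ indices $j>i$, we get $\|U^\top U-I\|_\op\to0$ in probability.

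Let $\mathbb U'$ be the set where this norm is at most a number tending to zero slowly enough. The estimates below are uniform over $u\in\mathbb U'$ and $y\in[0,2t]$. A matrix denoted by $o(t)$ is small in Frobenius norm.

Define $\Theta=y\Sigma_0^{-1}\iota\Lambda^{1/2}$ and $Z=U+\Theta$. By \eqref{eq:scales},
$$\|\Sigma_0U\|^2=\sum_{i<j}\frac{k_i}{(\ell-i)k_j^2}=o(t^2),\qquad \|\Theta\|_\op\leq2t\sqrt{\ell k_{\ell-1}}\to0 .$$
Hence $Z^\top Z$ is invertible, and $\tilde Z=Z(Z^\top Z)^{-1}$ satisfies $\|\tilde Z-U\|_\op\to0$. The orthogonal projection onto the range of $Z$ is $Q=\tilde ZZ^\top=Z\tilde Z^\top$. Now
$$Z^\top\Sigma_0=y\Lambda^{1/2}\iota^\top+o(t),\qquad Z^\top\Sigma_0Z=Z^\top(\Sigma_0U)+(Z^\top\Sigma_0)\Theta=o(t).$$
It follows that $Q\Sigma_0=yN(u)+o(t)$ and $Q\Sigma_0Q=o(t)$. For $\Pi=I-Q$, this gives
$$\Sigma_0-\Pi\Sigma_0\Pi=Q\Sigma_0+\Sigma_0Q-Q\Sigma_0Q=yH(u)+o(t).$$
The norm of the left side is continuous in $y$ and equals $yh+o(t)$. By the intermediate value theorem, it equals $t'h$ for some $y\in[0,2t]$, and this $y$ satisfies $y=t'+o(t)$.
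\end{proof}

\textbf{Proof of Theorem \ref{th:gauss}.}
\begin{proof}
We use Example 4. We fix a small $\delta>0$ and a large $\ell$, then a large $K$, and finally let $n\to\infty$. For $u\in\mathbb U'$, let $\Pi_u$ and $B_u$ be given by Lemma~\ref{lem:geo} with $t'=t$. In both constructions below, $\Sigma\to\Sigma_0$ and every model has squared bias tending to $t^2h^2$. For a centred Gaussian law, $\tr\Phi=(\tr\Sigma)^2+\tr(\Sigma^2)$. Hence
\begin{equation}\label{eq:lim}
R^*\to t^2h^2,\qquad nV\to\ell^2+\sum_ik_i^{-1}.
\end{equation}
The limit of $\sqrt{nR^*V}/(th^2)$ is thus arbitrarily close to one when $\ell$ and $K$ are large. So we only have to compare $\sqrt n\,(\Risk-R^*)$ with $th^2$.

Under $\mathcal N(0,\Sigma_0)$, the matrix $\sqrt n\,\eps$ converges in law to a symmetric Gaussian matrix $G$ with $\E\|G\|^2\leq\ell^2+\ell$. Its blocks $G_{ji}$, $i<j$, are independent, with independent $\mathcal N(0,1/(k_ik_j))$ entries.\vskip .1in

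(i) Let the law be $\mathcal N(0,\Sigma_0)$. Choose a finite set $\mathbb F\subset\mathbb U'$ such that $H(\mathbb F)$ is an $\eta_K$-net of $H(\mathbb U')$. The collection consists of the $\Pi_u$, $u\in\mathbb F$, and of one more model, numbered $0$. The latter is given by Lemma~\ref{lem:geo} for some element of $\mathbb U'$ and $t'=t-(1-\delta)/\sqrt n$. Its bias $B_0$ satisfies
\begin{equation}\label{eq:gap}
\sqrt n\big(\|B_u\|^2-\|B_0\|^2\big)\to2(1-\delta)th^2 .
\end{equation}
The U.R.E. criterion of $m$ is $\|B_m\|^2+2\langle B_m,\eps\rangle$, plus a term between $0$ and $\|\eps\|^2+2\hat\sigma^2$. This last quantity has expectation $3V=O(1/n)$.

The family $u^*=(-G_{ji}/\|G_{ji}\|)$ is uniform on $\mathbb U$. When $u^*\in\mathbb U'$,
$$\min_{u\in\mathbb F}\langle B_u,G\rangle\leq t\langle H(u^*),G\rangle+2\eta_Kt\|G\|=-2t\sum_{i<j}\|G_{ji}\|+2\eta_Kt\|G\|.$$
Divided by $t$, the right side tends to $-h^2$ in probability as $K\to\infty$. So, for $K$ large and then $n$ large, the portmanteau theorem gives
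$$\Prob\Big(\min_{u\in\mathbb F}\langle B_u,\sqrt n\,\eps\rangle<-(1-\delta/3)th^2\Big)\geq1-\delta .$$
The variable $\langle B_0,\sqrt n\,\eps\rangle$ is centred, with variance $2\tr\big((B_0\Sigma_0)^2\big)\leq2t^2h^2/k_1^2$. For large $K$, its absolute value is at most $\delta th^2/3$ with probability at least $1-\delta$.

On these two events, \eqref{eq:gap} shows that the criterion of model $0$ exceeds that of some $u\in\mathbb F$ by at least $\big(2\delta th^2/3-o_\Prob(1)\big)/\sqrt n$. Hence $\Prob(\hat m\neq0)\geq1-3\delta$ for large $n$. By \eqref{eq:pyth}, $\Risk(\hat m)\geq\E\|B_{\hat m}\|^2$ and $R^*\leq\|B_0\|^2+V$. Therefore
$$\liminf_n\sqrt n\big(\Risk(\hat m)-R^*\big)\geq2(1-3\delta)(1-\delta)th^2 .$$

(ii) For each pair $i<j$, draw an independent code $\mathcal C_{ji}$ as in Lemma~\ref{lem:code}, in the space of $k_j\times k_i$ matrices, with $s=1$ and $\tau^2=1/2+\delta$. Let $\mathcal C=\prod\mathcal C_{ji}\subset\mathbb U$. Let $\bar\Omega$ be the average of the quantities $\Omega$ of these codes, and let $f$ be the proportion of $\mathcal C$ lying outside $\mathbb U'$. Each element of $\mathcal C$ is uniform on $\mathbb U$, so $\E f\to0$ as $K\to\infty$. For large $K$ we can thus fix codes such that
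$$\bar\Omega+2f\leq1/2+2\delta .$$
The models are the $\Pi_v$ for $v\in\mathcal C'=\mathcal C\cap\mathbb U'$. For $u\in\mathcal C$, let $\Prob_u$ be the law of the sample under $\mathcal N(0,\Sigma_u)$, where $\Sigma_u=\Sigma_0-H(u)/\sqrt n$. This matrix is positive definite for large $n$.

Let $\mathcal L_u$ be the likelihood ratio of $\Prob_u$ with respect to the law $\Prob_0$ of the sample under $\mathcal N(0,\Sigma_0)$. Under $\Prob_0$, a second order expansion gives
\begin{align*}
\log\mathcal L_u&=-\tfrac12\big\langle\Sigma_0^{-1}H(u)\Sigma_0^{-1},\sqrt n\,\eps\big\rangle-\tfrac14\big\|\Sigma_0^{-1/2}H(u)\Sigma_0^{-1/2}\big\|^2+o_\Prob(1)\\
&=\sum_{i<j}k_ik_j\Big(\langle u_{ji},-\sqrt n\,\eps_{ji}\rangle-\tfrac12\Big)+o_\Prob(1).
\end{align*}
So the $\mathcal L_u$ converge jointly in law to the likelihood ratios of the experiment in which one observes independent $Y_{ji}\sim\mathcal N(u_{ji},I/(k_ik_j))$. They are non-negative with mean one, as are their limits, and hence they are uniformly integrable.

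Put $\ov(u,v)=\langle H(u),H(v)\rangle/h^2\in[-1,1]$. This is the average of the $\langle u_{ji},v_{ji}\rangle$. When $u$ is uniform on $\mathcal C$, the largest value of $\E\ov(u,\tilde v)$ over the rules $\tilde v$ with values in $\mathcal C$ is
$$\E_0\max_{v\in\mathcal C}\frac1{|\mathcal C|}\sum_{u\in\mathcal C}\ov(u,v)\,\mathcal L_u .$$
It converges to the same quantity in the limit experiment. That quantity is $\bar\Omega$, because the prior and the observations are independent across blocks. The elements outside $\mathcal C'$ contribute at most $2f$ to the average of $\E_u[1-\ov(u,\tilde v)]$. Consequently, for large $n$, every rule $\tilde v$ admits some $u\in\mathcal C'$ such that
$$\E_u\big[1-\ov(u,\tilde v)\big]\geq1-\bar\Omega-2f-\delta\geq1/2-3\delta .$$
Under $\Sigma_u$, the squared bias of model $v$ is
$$\Big\|B_v-\frac{(I-P_v)H(u)}{\sqrt n}\Big\|^2=t^2h^2-\frac2{\sqrt n}\langle B_v,H(u)\rangle+O(1/n),$$
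and $|\langle B_v,H(u)\rangle-th^2\ov(u,v)|\leq\eta_Kth$. We bound the risk of $\tilde v$ from below by its expected squared bias. We bound $R^*$ from above by $V$ plus the squared bias of model $u$. This gives, uniformly over the rules,
$$\sqrt n\big(\Risk(\tilde v)-R^*\big)\geq(1-6\delta)th^2-4\eta_Kth-o(1),$$
which proves (ii).\vskip .1in

Finally, \eqref{eq:lim} gives $R^*/V\sim cn$ with $c>0$. If \eqref{eq:oi} holds in example (i), then $b\geq(2-\eta)\sqrt{R^*/V}-R^*/(AV)$. As $A\to\infty$, choose $n$ so that $\sqrt{cn}\sim(1-\eta/2)A$. We obtain $\liminf b/A\geq(1-\eta/2)^2$. In the same way, example (ii) with $\sqrt{cn}\sim(1-\eta)A/2$ gives $\liminf b/A\geq(1-\eta)^2/4$. Letting $\eta\to0$ yields the lower bounds on the Gaussian constants, and Corollary~\ref{cor} provides the upper bounds.
\end{proof}

\end{document}
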